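\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Nearest Neighbors Suffice in the Plane:\\ Nonlinear Screening and Conditional Coverage without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized methods for spatial prediction replace the data by the $k$ observations closest to the target. We ask what this discards when the field is neither Gaussian, stationary nor mixing. The loss is the total variation distance between the law of the target given its $k$ nearest neighbors and its law given all $n$ randomly located observations. Our assumption on the field is an area law: the information that a region shares with its exterior grows like its boundary. In the plane, we prove that the loss tends to zero with $k$, uniformly over such fields and over all sample sizes. In every dimension $d\ge3$ this is false, even for hidden Markov fields with a bounded number of states. For arbitrary noisy functions of planar Mat\'ern fields on a fixed domain, order $\log n$ neighbors are sufficient, and in the worst case necessary. We deduce finite-sample bounds for the coverage of localized spatial conformal prediction conditional on the entire dataset.
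\end{abstract}

\section{Introduction}

A Kriging interval is valuable because it is conditional. If the Gaussian model is correct, the interval has the stated coverage given everything that was observed. Conformal prediction \cite{vovk} needs no model, and it applies to spatial data at random locations \cite{mao}, but its guarantee is marginal. One would like to have both properties.

Jiang and Xie \cite{jx} propose an appealing route. Their Localized Spatial Conformal Prediction (LSCP) fits a quantile regression of each residual on the residuals at the $k$ nearest locations. It thus learns a nonlinear conditional distribution from a single realization. Their coverage bound conditions on the feature of the target, and it assumes stationary noise whose mixing coefficient between two typical locations vanishes as $n$ grows. That condition excludes a fixed correlated field sampled more and more densely.

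The method raises a question that this analysis does not address. Even a perfect quantile regression only recovers the law of the target given $k$ neighbors. Is that close to its law given all the data? For linear prediction this is the classical \emph{screening effect}. It does not automatically survive a nonlinear observation model, because thresholding or otherwise degrading the nearby values can make distant values informative again.

We show that under random sampling the answer is decided by the dimension of space. The contributions are as follows.
\begin{itemize}
\item {\it Screening in the plane.} For every planar field obeying an area law, the nearest neighbors determine the full predictive distribution to any prescribed accuracy, at every sample size (Theorem~\ref{thm:plane}). The cause is the random fluctuation of the number of locations in a region.
\item {\it Failure in higher dimensions.} For each $d\ge3$, no number of neighbors suffices for all hidden Markov fields with a suitable fixed number of states (Theorem~\ref{thm:fail}).
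\item {\it The number of neighbors for Mat\'ern models.} For measurable functions of planar Mat\'ern fields under infill sampling, the worst-case number of neighbors needed is of exact order $\log n$. With a nugget, a bounded number suffices (Theorem~\ref{thm:matern}).
\item {\it Coverage given all the data.} A sample-split form of LSCP is marginally valid for every field. Its conditional coverage gap is bounded by the screening error, the approximation error of the trees, and sampling terms that involve no mixing coefficient (Theorem~\ref{thm:cover} and Corollary~\ref{cor:end}).
\end{itemize}

\subsection{Literature}

\paragraph{\it Conformal prediction for dependent data.}
Mao, Martin and Reich \cite{mao} prove marginal validity under random sampling, and asymptotic validity at a given location for a continuous process observed with locally i.i.d.\ noise. Sen and Saha \cite{sen} whiten the residuals sequentially. They obtain exact coverage for elliptical residuals with a correct covariance, and oracle width under further conditions. Barber and Pananjady \cite{bp} give sharp marginal bounds for $\beta$-mixing time series. Conditional coverage cannot be had without some assumption \cite{limits}.

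\paragraph{\it Screening.}
Screening underlies the nearest-neighbor approximations that began with Vecchia \cite{vecchia}. It has been studied for linear predictors and Gaussian fields by Stein \cite{stein02,stein11} and by Sch\"afer, Katzfuss and Owhadi \cite{sko}, among others. Bevilacqua and Araya \cite{ba} show that Kriging has asymptotically optimal mean squared error for sufficiently smooth functions of Gaussian fields. We treat whole conditional laws, and we allow any measurable function.

\paragraph{\it Local inference and disorder.}
The closest earlier result is that of El Alaoui and Montanari \cite{em}. They consider finite-valued labels on an amenable graph with noisy edge observations, and reveal a random fraction of the labels. For \emph{almost every} fraction, posterior marginals can be computed locally. Lemmas~\ref{lem:sum} and~\ref{lem:avg} adapt their argument, which is related to the area theorem of coding theory \cite{mmu}. In our setting we determine when the exceptional sampling rates can be removed: always in the plane, and not in higher dimensions. The planar mechanism is the one found by Imry and Ma \cite{im} and proved by Aizenman and Wehr \cite{aw} for disordered spin systems; see \cite{chatterjee,dhp} for quantitative multiscale versions. Here the sampling locations play the role of the disorder. The area law for Markov fields is in \cite{wvhc}.

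\section{Problem setup}

Let $d\ge2$, and let the sites $s_0,s_1,s_2,\dots$ be i.i.d.\ with density $g$ on $[0,1]^d$. They are independent of a field $Z(s)=(X(s),Y(s))$, with feature vector $X(s)$ and real response $Y(s)$. We observe $Z$ at $s_1,\dots,s_n$ and predict $Y(s_0)$. The available information is
\[
\cD=\sigma\big(s_0,\,X(s_0),\,(s_i,Z(s_i))_{1\le i\le n}\big).
\]
Besides \emph{marginal coverage}, $\PP(Y(s_0)\in\widehat C)\ge1-\alpha$, we ask that the \emph{full conditional coverage gap}
\begin{equation}\label{eq:gap}
\E\,\big|\PP(Y(s_0)\in\widehat C\mid\cD)-(1-\alpha)\big|
\end{equation}
be small. By Jensen's inequality, \eqref{eq:gap} dominates the corresponding gap given $X(s_0)$, given $s_0$, or given the neighbors. Our benchmark is the interval of an oracle who knows the law of the field:
\[
C^*=\{y:\ \alpha/2\le F(y\mid\cD)\le1-\alpha/2\},\qquad F(y\mid\cD)=\PP(Y(s_0)\le y\mid\cD).
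\]
For a Gaussian field this is the Kriging interval.

\section{Method}

\subsection{Background: The screening error}

Let $N_k$ be the set of the $k$ sites among $s_1,\dots,s_n$ closest to $s_0$. With $\|\cdot\|$ the total variation distance, define
\[
\Delta_{n,k}=\E\,\Big\|\mathrm{Law}\big(Z(s_0)\mid s_0,(s_i,Z(s_i))_{1\le i\le n}\big)-\mathrm{Law}\big(Z(s_0)\mid s_0,(s,Z(s))_{s\in N_k}\big)\Big\|.
\]
Total variation is free of scale. In particular, $\Delta_{n,k}$ does not become small merely because both laws concentrate under dense sampling.

\subsection{Proposed method: Sample-split LSCP}

The procedure uses the neighbor regression of \cite{jx}, the forest weights of \cite{meinshausen}, and the score of \cite{cwz}.
\begin{enumerate}
\item Split the indices into $n-2m$ \emph{anchors}, a fitting set $I_1$ of size $m$, and a calibration set $I_2$ of size $m$.
\item Fit any predictor $\hat f$ on the anchors, and put $\hat\varepsilon(s)=Y(s)-\hat f(X(s))$.
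\item Let $\widetilde X(s)$ list $s$, $X(s)$, and the pairs $(n^{1/d}(s'-s),Z(s'))$ for the $k$ anchors $s'\ne s$ closest to $s$, in order of distance.
\item Using the anchors only, grow a fixed number of trees by any rule. Each tree partitions the range of $\widetilde X$ into at most $K$ leaves.
\item Let $\widehat F(\cdot\mid x)$ be the average over trees of the empirical CDF of those $\hat\varepsilon(s_i)$, $i\in I_1$, for which $\widetilde X(s_i)$ lies in the leaf of $x$. Use all of $I_1$ when that leaf is empty.
\item Put $V_i=|\widehat F(\hat\varepsilon(s_i)\mid\widetilde X(s_i))-\frac12|$, and let $\hat q$ be the $\lceil(1-\alpha)(m+1)\rceil$-th smallest of $(V_i)_{i\in I_2}$. Output the interval
\[
\widehat C=\Big\{y:\ \big|\widehat F\big(y-\hat f(X(s_0))\mid\widetilde X(s_0)\big)-\tfrac12\big|\le\hat q\Big\}.
\]
\end{enumerate}
The neighboring residuals are functions of $\widetilde X$, so the trees may split on them. We take $m\ll n/k$, so that the held-out sites rarely include a nearest neighbor of the target.

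\subsection{Comparison with related methods}

Table~\ref{tab} lists the assumptions behind three analyses of localized conformal prediction. The main difference is the conditioning event. We do not claim that the other assumptions imply ours.

\begin{table}[ht]
\centering\small
\caption{Assumptions and guarantees of localized spatial conformal methods.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
 & This paper & LSCP \cite{jx} & Local method of \cite{mao}\\
\midrule
Dependence & area law & stationary, mixing noise & locally i.i.d.\ noise\\
Sampling regime & infill or growing domain & growing domain & infill\\
Coverage given & all the data & feature of the target & location of the target\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical results}

\subsection{Setting}

We write
\[
Z(s)=\psi(s,U(s),\xi_s),
\]
where $U$ is a jointly measurable latent field, $\psi$ is any measurable link, and each site has its own i.i.d.\ noise $\xi_s$. The sites, the noises and $U$ are independent. One may take $U=Z$. All variables have values in standard Borel spaces, and conditional laws are taken measurable in the sites. The law of $U$ and the link may depend on $n$, so growing domains are included by rescaling.

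\subsection{Preliminary}

\paragraph{\it Cubes and Poisson samples.}
Let $\bar g=\sup g$ and $\lambda=2n\bar g$. The \emph{capacity} of a dyadic cube $Q\subset[0,1]^d$ is $v=\lambda|Q|$. We write $Q_v$ for the dyadic cube of capacity $v$ that contains $s_0$. Let $\Phi_t$ be a Poisson process of sites with intensity $tng$, coupled so as to increase with $t$.

\paragraph{\it Information across a boundary.}
Let $\cG_Q=\sigma(U(s):s\notin Q)$, and let $Z(\varphi)$ denote the observations at a finite set $\varphi$. Mutual information $I$ is always computed with the sites held fixed, and $\E$ then averages over the sites. Define
\[
J(Q)=\E\,I\big(Z(\Phi_2\cap Q);\cG_Q\big),\qquad
L_v(t)=\E\,I\big(Z(s_0);\cG_{Q_v}\mid Z(\Phi_t\cap Q_v)\big).
\]
Thus $J(Q)$ is what the exterior knows about a sample in $Q$. The quantity $L_v(t)$ is what the exterior still knows about the target once the nearby sample has been seen.

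\subsection{Assumptions}

\begin{assumption}[Bounded design]\label{a:design}
$\bar g<\infty$.
\end{assumption}

No smoothness or lower bound is required of $g$, so parts of the domain may be empty.

\begin{assumption}[Area law]\label{a:area}
Every dyadic cube $Q$ of capacity $v\ge1$ satisfies $J(Q)\le A\,v^{1-1/d}+B$.
\end{assumption}

Up to a constant, $v^{1-1/d}$ is the surface area of $Q$ in units of the sample spacing. The term $B$ allows for large-scale variables, such as the local level of the field. The assumption says nothing about the decay of correlations. Unlike screening itself, it is preserved when the observations are degraded site by site, by the data processing inequality. Section~\ref{sec:ex} verifies it for Markov and Mat\'ern fields.

\subsection{Screening guarantee}

We start from an identity.

\begin{lemma}[Sum rule]\label{lem:sum}
$\int_0^2L_v(t)\,dt=n^{-1}\sum_QJ(Q)$, where the sum is over the dyadic cubes of capacity $v$.
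\end{lemma}

The same reasoning gives screening at most sample sizes, in any dimension.

\begin{lemma}[Most sample sizes]\label{lem:avg}
Under Assumptions \ref{a:design} and \ref{a:area}, for $1\le k\le n$,
\[
\frac1n\sum_{i=n}^{2n-1}\Delta_{i,k}^2\le C_d\,\bar g\Big(\frac{A+1}{k^{1/d}}+\frac Bk\Big).
\]
\end{lemma}

This says nothing about the sample size that one actually has. Our main theorem removes the average.

\begin{theorem}[Screening in the plane]\label{thm:plane}
Let $d=2$ and $\epsilon\in(0,1)$. There is a number $\Gamma$, depending only on $\epsilon$, $A$ and $\bar g$, such that under Assumptions \ref{a:design} and \ref{a:area},
\[
\Delta_{n,k}\le\epsilon\qquad\text{whenever}\qquad n\ge k\ge(2+B)^{\Gamma}.
\]
One may take $\Gamma=\exp\exp\big(C\bar g^2(A+1)^2\epsilon^{-4}\big)$ with an absolute constant $C$.
\end{theorem}

The idea is as follows. By the sum rule, $L_v$ is the rate at which the information across the boundary grows as sites are added. This information is $O(v^{1-1/d})$, so $L_v$ must become small before a large multiple of $v^{1-1/d}$ sites has been added to the cube. The number of sites in the cube already fluctuates by about $v^{1/2}$. When $d=2$ the two orders agree, so the enlarged sample has a law comparable to that of the original. When $d\ge3$ they do not agree, and Theorem~\ref{thm:fail} shows that the conclusion fails.

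\subsection{Coverage guarantee}

Let $F_k$ be the conditional CDF of $Y(s_0)$ given $\widetilde X(s_0)$. For one tree, let $c_0$ be the leaf of $\widetilde X(s_0)$, and consider
\[
\inf_G\ \E\sup_e\big|F_k(\hat f(X(s_0))+e)-G_{c_0}(e)\big|,
\]
where $G$ assigns a CDF to each leaf and may depend on the anchors. Let $\delta_n$ be the average of this quantity over the trees. It is the usual approximation error of a partition, for a regression on $k$ neighbors.

\begin{theorem}[Full conditional coverage]\label{thm:cover}
Let $m\ge1/\alpha$ and $k\le n-2m$. For every field, $\PP(Y(s_0)\in\widehat C)\ge1-\alpha$. If $F(\cdot\mid\cD)$ is almost surely continuous, then
\[
\E\big|\PP(Y(s_0)\in\widehat C\mid\cD)-(1-\alpha)\big|\le\PP\big(Y(s_0)\in\widehat C\,\triangle\,C^*\big)\le32\Big(\Delta_{n,k}+\delta_n+\sqrt{\frac Km}+\frac{mk}n\Big).
\]
In particular, under the conditions of Theorem~\ref{thm:plane}, the term $\Delta_{n,k}$ may be replaced by $\epsilon$.
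\end{theorem}

The middle expression compares $\widehat C$ with the oracle interval itself. Conditional validity is therefore not obtained by widening the interval.

\section{Examples and sharpness}\label{sec:ex}

\subsection{Hidden Markov fields}

Divide $[0,1]^d$ into at most $n$ equal dyadic cells. Let $U$ be constant on each cell, with at most $q$ possible values. Suppose that its law is proportional to a product of nonnegative factors, each involving one cell or two adjacent cells. For any link, we call $Z$ a \emph{hidden Markov field with $q$ states}.

If a dyadic cube $Q$ is a union of cells, its inside and outside are independent given its boundary cells. There are at most $2dv^{1-1/d}$ of these. If $Q$ lies in one cell, then $J(Q)\le\log q$. So Assumption~\ref{a:area} holds with $A=2d\log q$ and $B=0$.

In the plane, a number of neighbors depending only on $(\epsilon,q,\bar g)$ therefore suffices for all such fields and all $n$. This includes critical and low-temperature Ising and Potts models, with arbitrary couplings and arbitrary observation noise. Higher dimensions are different.

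\begin{theorem}[Failure for $d\ge3$]\label{thm:fail}
Let $d\ge3$ and let $g$ be uniform. There is $q=q(d)$ such that for every $k$ there are $n\ge k$ and a binary hidden Markov field with $q$ states for which $\Delta_{n,k}\ge1/6$.
\end{theorem}

\subsection{Functions of Mat\'ern fields}

Let $U$ have finitely many independent centered Gaussian components. Each has variance one and spectral density proportional to $(\rho^{-2}+|\omega|^2)^{-\nu-d/2}$, where the smoothness $\nu>0$ may differ between components. Let
\begin{equation}\label{eq:mat}
Z(s)=\psi\big(s,\,U(s)+\sigma\eta_s,\,\xi_s\big),\qquad\Lambda=\log\big(2+\min\{n\rho^d,\,1/\sigma\}\big).
\end{equation}
Here the $\eta_s$ are i.i.d.\ standard normal vectors, counted as part of the site noise, and $\sigma\ge0$ is a nugget. This class contains log-Gaussian, skewed, censored, categorical and count data. It also contains non-stationary models such as $U_1(s)+\sin(|s|)U_2(s)$, of the kind simulated in \cite{jx}.

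\begin{lemma}[Area law for Mat\'ern fields]\label{lem:matern}
Under \eqref{eq:mat} and Assumption~\ref{a:design}, there is $A$, depending only on $d$, $\bar g$ and the list of smoothness parameters, with the following properties.
\begin{enumerate}
\item[(a)] Assumption~\ref{a:area} holds with $B=A\Lambda$.
\item[(b)] For each $\tau\in\{2,4,8,\dots\}$ there is a random element $\Theta$, with $(U,\Theta)$ independent of the sites and noises, such that for all dyadic $Q$ of capacity $v\ge1$,
\begin{align*}
\E\,I\big(Z(\Phi_2\cap Q);\cG_Q\mid\Theta\big)&\le Av^{1-1/d}+A\log\tau,\\
\E\,I\big(Z(\Phi_2\cap Q);\Theta\big)&\le A\,(v/\tau+\sqrt v+\Lambda).
\end{align*}
\end{enumerate}
\end{lemma}

Part (a) and Theorem~\ref{thm:plane} show that a power of $\log n$ neighbors is enough. Part (b) gives the exact order.

\begin{theorem}[Number of neighbors]\label{thm:matern}
Let $d=2$.
\begin{enumerate}
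\item[(a)] Under \eqref{eq:mat} and Assumption~\ref{a:design}, $\Delta_{n,k}\le\epsilon$ whenever $n\ge k\ge C\Lambda$. The constant $C$ depends only on $\epsilon$, $\bar g$ and the list of smoothness parameters.
\item[(b)] Let $g$ be uniform, let $U$ be scalar, and let $\rho=1$ and $\sigma=0$. There are $c=c(\nu)>0$ and links $\psi_n$ such that $\liminf_n\Delta_{n,k_n}\ge1/2$ whenever $k_n\le c\log n$.
\end{enumerate}
\end{theorem}

When $\Lambda$ is bounded, standard conditions on the trees control every term of Theorem~\ref{thm:cover}.

\begin{corollary}[All sampling regimes]\label{cor:end}
Let $d=2$, and fix a bounded $g$, a predictor $\hat f$ and the smoothness parameters. Assume \eqref{eq:mat} with a fixed $\sigma$ and a fixed link that does not depend on $s$, such that $Y(s)$ given $X(s)$ has a continuous law. Let the ranges $\rho_n$ be arbitrary if $\sigma>0$, and let $n\rho_n^2$ be bounded if $\sigma=0$. For each fixed $k$, suppose that $K/m\to0$, that $m/n\to0$, and that in each tree the diameter of the leaf of $\widetilde X(s_0)$ tends to zero in probability. Then
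\[
\lim_{k\to\infty}\limsup_{n\to\infty}\PP\big(Y(s_0)\in\widehat C\,\triangle\,C^*\big)=0,
\]
and the same holds for the gap \eqref{eq:gap}.
\end{corollary}

A slowly refining grid on a slowly growing box meets the conditions on the trees. No accuracy is required of $\hat f$.

\section{Conclusion}

Regression on nearest neighbors aims at the right conditional distribution for a broad class of planar fields. What makes it so is an area law together with the randomness of the sites; stationarity and mixing are not needed. In three or more dimensions the same conditions protect most sample sizes, but not all.

The results have limits. The exponent $\Gamma$ is far too large to guide the choice of $k$, and Lemma~\ref{lem:avg} is the more useful quantitative statement. The approximation error $\delta_n$ suffers from the usual curse of dimension as $k$ grows. The fields in Theorem~\ref{thm:fail} have hard constraints and are not translation invariant. We do not know whether functions of Mat\'ern fields can fail in the same way when $d\ge3$.

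\appendix
\section{Proofs}

\subsection{Notation and elementary facts}

Put $\varphi_i=\{s_1,\dots,s_i\}$. With the sites fixed, let $\mu[\mathcal B]$ be the conditional law of $Z(s_0)$ given a $\sigma$-field $\mathcal B$. Inside the brackets, a set $\varphi$ stands for $\sigma(Z(\varphi))$. Let $\|\cdot\|_*$ be the expected total variation distance with the sites fixed.

Suppose that $\mathcal B\subset\mathcal B'$ and that $\pi$ is a $\mathcal B$-measurable random law. Since $\mu[\mathcal B]=\E(\mu[\mathcal B']\mid\mathcal B)$, Jensen's inequality and the triangle inequality give
\begin{equation}\label{eq:jensen}
\|\mu[\mathcal B]-\pi\|_*\le\|\mu[\mathcal B']-\pi\|_*,\qquad
\|\mu[\mathcal B']-\mu[\mathcal B]\|_*\le2\|\mu[\mathcal B']-\pi\|_*.
\end{equation}
The same holds for conditional CDFs in the supremum norm. It follows that for any $\varphi\subset N_k$ and any $\sigma$-field $\cG$,
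\begin{equation}\label{eq:knn}
\|\mu[\varphi_n]-\mu[N_k]\|_*\le2\|\mu[\varphi_n,\cG]-\mu[\varphi]\|_*.
\end{equation}
Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\|\mu[\mathcal B']-\mu[\mathcal B]\|_*^2\le\tfrac12I(Z(s_0);\mathcal B'\mid\mathcal B).
\end{equation}
Observations outside $Q$ are functions of $\cG_Q$ and of independent noise, so
\begin{equation}\label{eq:ext}
\mu[\varphi,\cG_Q]=\mu[\varphi\cap Q,\cG_Q].
\end{equation}
If $P$ and $P'$ are laws of a pair $(x,y)$, the triangle inequality gives
\begin{equation}\label{eq:disint}
\E_P\|P(\cdot\mid x)-P'(\cdot\mid x)\|\le2\|P-P'\|.
\end{equation}
Finally, let $c_d=(2\sqrt d)^{-d}/6$, so that $c_2=1/48$. If $v\le c_dk$ and the sample has size $i$ with $k\le i\le2n$, then
\begin{equation}\label{eq:contain}
\PP(\varphi_i\cap Q_v\not\subset N_k)\le2^{-k}.
\end{equation}
Indeed, the ball about $s_0$ of radius $\operatorname{diam}Q_v$ contains on average at most $k/6$ sites. It contains $k$ or more with probability at most $(k/6)^k/k!\le2^{-k}$.

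\subsection{Proofs of Lemmas \ref{lem:sum} and \ref{lem:avg}}

For $\varphi\subset Q$ put $j_Q(\varphi)=I(Z(\varphi);\cG_Q)$. By the chain rule, for a new site $s\in Q$,
\[
j_Q(\varphi\cup\{s\})=j_Q(\varphi)+I(Z(s);\cG_Q\mid Z(\varphi)).
\]
Add the points of $\Phi_2\cap Q$ in their order of arrival. The Mecke formula gives
\[
J(Q)=n\int_0^2\!\!\int_Q\E\,I\big(Z(s);\cG_Q\mid Z(\Phi_t\cap Q)\big)g(s)\,ds\,dt.
\]
Summing over $Q$ proves Lemma~\ref{lem:sum}.

For Lemma~\ref{lem:avg}, let $v$ be the largest capacity not exceeding $c_dk$. If $v<1$, then $k$ is bounded in terms of $d$ and the claim is trivial. Otherwise put $\ell_i=\E\,I(Z(s_0);\cG_{Q_v}\mid Z(\varphi_i\cap Q_v))$. Adding $s_1,\dots,s_{2n}$ in order gives
\[
\sum_{i=0}^{2n-1}\ell_i=\sum_Q\E\,j_Q(\varphi_{2n}\cap Q)\le2\sum_QJ(Q)\le4n\bar g\,(Av^{-1/d}+B/v).
\]
The first inequality holds because $j_Q$ is increasing and $\PP(|\Phi_2|\ge2n)\ge1/2$. The second holds because there are $\lambda/v$ cubes. By \eqref{eq:knn}--\eqref{eq:ext} and \eqref{eq:contain}, $\Delta_{i,k}\le\sqrt{2\ell_i}+2^{-k}$. Square and sum. \qed

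\subsection{Proof of Theorem \ref{thm:plane}}

We allow a side variable $\Theta$, which will be needed for Theorem~\ref{thm:matern}.

\begin{lemma}\label{lem:core}
Let $d=2$, and let $(U,\Theta)$ be independent of the sites and noises. Suppose that Assumptions~\ref{a:design} and~\ref{a:area} hold, with the information in $J$ conditioned on $\Theta$. Let $\Gamma$ be as in Theorem~\ref{thm:plane} and put $k_0=(2+B)^\Gamma$. Then $k_0\ge48/\epsilon$, and if $n\ge k_0$ there is a capacity $v'\le k_0/48$ such that
\[
\E\,\big\|\mu[\varphi_n,\Theta]-\mu[\varphi_n\cap Q_{v'},\Theta]\big\|_*\le\epsilon/4.
\]
\end{lemma}

Take $\Theta$ constant. Then \eqref{eq:knn} and \eqref{eq:contain} give $\Delta_{n,k}\le\epsilon/2+2^{-k}\le\epsilon$ for $k\ge k_0$, which is Theorem~\ref{thm:plane}.

\begin{proof}[Proof of Lemma \ref{lem:core}]
All conditional laws and informations in this proof are also conditioned on $\Theta$, which we omit from the notation. Lemma~\ref{lem:sum} and \eqref{eq:ext} are unaffected. Put $a=2\bar g(A+1)\ge2$. By Lemma~\ref{lem:sum},
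\begin{equation}\label{eq:int}
\int_0^2L_v(t)\,dt\le a/\sqrt v\qquad\text{for }v\ge(2+B)^2.
\end{equation}

\emph{Step 1: $L_v(1)\le2a$ for these $v$.} Fix $s_0$. The number of points of $\Phi_t$ in $Q_v$ is Poisson with mean $t\beta$, where $\beta=n\int_{Q_v}g\le v/2$. Given this number, their positions have a law that does not depend on $t$. The Poisson probabilities $p_j(\beta)$ satisfy
\[
p_j(\beta)=e^{\beta(\cosh u-1)}\sqrt{p_j(\beta e^u)\,p_j(\beta e^{-u})}.
\]
For $0\le u\le1/(2\sqrt v)$ the exponent is at most $1/8$. Information is nonnegative, so the inequality of arithmetic and geometric means gives
\[
L_v(1)\le\tfrac12e^{1/8}\big(L_v(e^u)+L_v(e^{-u})\big).
\]
Averaging over $u$ and substituting $t=e^{\pm u}$ yields $L_v(1)\le e^{5/8}\sqrt v\int_0^2L_v(t)\,dt\le2a$.

\emph{Step 2: two distant scales with nearly the same prediction.} Put
\[
T=100a/\epsilon^2,\qquad M=\lceil Te^{T^2/2}\rceil.
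\]
Among the numbers $\lambda4^{-j}$, $j\in\mathbb Z$, let $v_0$ be the smallest that is at least $(2+B)^2$. Let $v_{i+1}$ be the smallest that is at least $T^4v_i^2$. Then $4T^4v_{i+1}\le(4T^4v_i)^2$, so $v_M\le(16T^4(2+B)^2)^{2^M}$. For a suitable absolute constant in $\Gamma$, this gives $k_0\ge48v_M^2/\epsilon$. In particular $v_M\le n\le\lambda$, so every $v_i$ is a capacity.

The cubes $Q_{v_i}$ are nested. By the chain rule, \eqref{eq:ext} and Step 1,
\[
\sum_{i=0}^{M-1}\E\,I\big(Z(s_0);Z(\Phi_1\cap Q_{v_{i+1}})\mid Z(\Phi_1\cap Q_{v_i})\big)\le L_{v_0}(1)\le2a.
\]
Choose an $i$ whose term is at most $2a/M$. Put $v'=v_i$, $v=v_{i+1}$, $Q'=Q_{v'}$ and $Q=Q_v$. Define two functions of $s_0$ and $\varphi\cap Q$, with values in $[0,1]$:
\[
b(\varphi)=\|\mu[\varphi\cap Q]-\mu[\varphi\cap Q']\|_*,\qquad
c(\varphi)=\|\mu[\varphi\cap Q,\cG_Q]-\mu[\varphi\cap Q']\|_*.
\]
By \eqref{eq:pinsker}, $\E\,b(\Phi_1)^2\le a/M$.

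\emph{Step 3: raising the intensity.} By \eqref{eq:int}, there is $t\in[1,1+T/\sqrt v]\subset[1,2]$ with $L_v(t)\le a/T$. Given $s_0$, the likelihood ratio of $\Phi_t\cap Q$ with respect to $\Phi_1\cap Q$ has second moment
\[
e^{\beta(t-1)^2}\le e^{T^2/2}.
\]
This bound is free of $v$ because of the exponent $1/2$ in \eqref{eq:int}, that is, because $d=2$. Cauchy--Schwarz gives $\E\,b(\Phi_t)\le e^{T^2/4}\sqrt{a/M}\le\sqrt{a/T}$. By the triangle inequality and \eqref{eq:pinsker},
\[
\E\,c(\Phi_t)\le\sqrt{L_v(t)/2}+\E\,b(\Phi_t)\le\sqrt{a/(2T)}+\sqrt{a/T}.
\]

\emph{Step 4: removing the added sites.} The set $\Phi_t\setminus\Phi_1$ meets $Q'$ with probability at most $(t-1)v'\le1/T$. When it does not, $\mu[\Phi_1\cap Q']=\mu[\Phi_t\cap Q']$, and the first inequality in \eqref{eq:jensen} gives $c(\Phi_1)\le c(\Phi_t)$. Hence
\[
\E\,c(\Phi_1)\le1/T+\sqrt{a/(2T)}+\sqrt{a/T}\le\epsilon/5.
\]
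The laws $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ are within $np^2$ in total variation. So, given $s_0$, the laws of $\varphi_n\cap Q$ and $\Phi_1\cap Q$ are within $v^2/n\le\epsilon/48$. Thus $\E\,c(\varphi_n)\le\epsilon/4$. Finally, \eqref{eq:jensen} and \eqref{eq:ext} give $\|\mu[\varphi_n]-\mu[\varphi_n\cap Q']\|_*\le c(\varphi_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cover}}

Given $U$ and the anchors, the pairs $(\widetilde X(s_i),\hat\varepsilon(s_i))$, $i\in I_1\cup I_2\cup\{0\}$, are i.i.d. Given the fitting set as well, the scores $V_i$, $i\in I_2\cup\{0\}$, are i.i.d. The usual rank argument gives marginal coverage.

Let $\cD_0$ be generated by the $n$ sites and their observations. Any randomness used in training is counted as part of the anchors. Let $F^*$ be the conditional CDF of $\hat\varepsilon(s_0)$ given $\cD$, and put $D=\|\widehat F(\cdot\mid\widetilde X(s_0))-F^*\|_\infty$.

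\emph{Step 1: the error of the forest.} By convexity it suffices to treat one tree and then average. Given $U$ and the anchors, let $p_c$ be the probability of leaf $c$, and let $H_c$ be the CDF of the residual given that leaf. Let $m_c$ be the number of fitting sites in leaf $c$.

By \cite{massart}, the empirical CDF of $j$ i.i.d.\ variables has uniform error exceeding $x$ with probability at most $2e^{-2jx^2}$. Its expected error is thus at most $\sqrt{\pi/(2j)}$. So, given $m_c$, the expected error in leaf $c$ is at most $2/\sqrt{m_c+1}$, also when $m_c=0$. Since $\E(m_c+1)^{-1}\le1/(mp_c)$ and $\sum_c\sqrt{p_c}\le\sqrt K$,
\[
\E\|\widehat F(\cdot\mid\widetilde X(s_0))-H_{c_0}\|_\infty\le2\sqrt{K/m}.
\]
Let $\mathcal E=\cD_0\vee\sigma(c_0)\subset\cD$, and let $F^{\mathcal E}$ be the conditional CDF of $\hat\varepsilon(s_0)$ given $\mathcal E$. The target site and its noise are independent of $(U,\cD_0)$, so $F^{\mathcal E}=\E(H_{c_0}\mid\mathcal E)$. The estimate is $\mathcal E$-measurable, so by Jensen's inequality the last bound holds with $F^{\mathcal E}$ in place of $H_{c_0}$.

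Each $G_{c_0}$ is also $\mathcal E$-measurable. By \eqref{eq:jensen}, $\E\|F^*-F^{\mathcal E}\|_\infty\le2\E\|F^*-G_{c_0}\|_\infty$. With probability at least $1-2mk/n$, all the sites of $N_k$ are anchors. Conditioning on $X(s_0)$ and using \eqref{eq:disint}, we get $\E\|F(\cdot\mid\cD)-F_k\|_\infty\le2\Delta_{n,k}+2mk/n$. Altogether,
\begin{equation}\label{eq:D}
\E D\le2\sqrt{K/m}+2\delta_n+4\Delta_{n,k}+4mk/n.
\end{equation}

\emph{Step 2: calibration.} Given $\cD$, the variable $V^*=|F^*(\hat\varepsilon(s_0))-\frac12|$ is uniform on $[0,\frac12]$, and $|V_0-V^*|\le D$. Hence
\[
\PP(V_0\le\hat q\mid\cD)\le2\hat q+2D,\qquad\PP(V_0<\hat q\mid\cD)\ge2\hat q-2D.
\]
Let $H$ be the CDF of $V_0$ given $U$, the anchors and the fitting set. Let $\zeta$ be its uniform distance from the empirical CDF of the calibration scores. Then $\E\zeta\le\sqrt{\pi/(2m)}$, and
\[
H(\hat q)\ge1-\alpha-\zeta,\qquad H(\hat q-)\le1-\alpha+1/m+\zeta.
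\]
Given $\cD_0$, the left sides in the last two displays have the same conditional expectations. Therefore
\[
|2\hat q-(1-\alpha)|\le\E(2D+\zeta\mid\cD_0)+1/m.
\]
If $Y(s_0)\in\widehat C\triangle C^*$, then $|V^*-\frac{1-\alpha}2|\le D+|\hat q-\frac{1-\alpha}2|$. This event has probability at most
\[
4\E D+2\E|2\hat q-(1-\alpha)|\le8\E D+5/\sqrt m.
\]
With \eqref{eq:D}, this proves the second inequality of the theorem. The first holds because $C^*$ has conditional coverage exactly $1-\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:fail}}

We build a code whose erased bits can be recovered only at the largest scale. As in tensor product codes \cite{wolf}, its checks act on short summaries of smaller blocks. We then realize the code by local constraints.

Divide the domain into $n$ dyadic cells. Let $w$ be a large power of $2^d$, depending only on $d$. For $0\le j\le j_*$, a \emph{block of level $j$} is a dyadic cube of $w2^{dj}$ cells. Put
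\[
\theta=2^{d-1}-1,\qquad b_j=w\theta^j,\qquad p=e^{-1}.
\]
Since $d\ge3$, we have $2^{d/2}<\theta<2^{d-1}$. Until the end of Step 3 the sites are Poisson with intensity $n$. The cells are then empty independently with probability $p$.

We use a fact about hashing. Let $T$ be a uniformly random Toeplitz matrix over $\F_2$, or a stack of two independent ones, with $b$ rows in all. Then $Tx$ is uniform for each $x\ne0$. For a subspace $\mathcal X$ of dimension $a$, define the \emph{defect} $\delta=\min(a,b)-\dim T\mathcal X$. The set $\mathcal X\cap\ker T$ has size $2^{(a-b)_++\delta}$ and expected size at most $1+2^{a-b}$. Hence
\begin{equation}\label{eq:hash}
\E(2^\delta-1)\le2^{-|a-b|}.
\end{equation}
Conditioning on an event of probability at least $1/2$ at most doubles nonnegative expectations. Since $\delta^2\le2(2^\delta-1)$, a defect then has $L^2$ norm at most $2$.

\emph{Step 1: the code.} Each block $P$ of level $j$ receives a subspace $\cC_P\subset\F_2^P$ and a surjective linear \emph{summary} $\Sigma_P:\cC_P\to\F_2^{b_j}$. At level $0$, take $\cC_P=\F_2^P$ and the identity map.

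If $P$ has children $P_1,\dots,P_{2^d}$ and $z\in\bigoplus_i\cC_{P_i}$, let $\bar z$ be the list of the children's summaries. Define
\[
\cC_P=\Big\{z\in\bigoplus_i\cC_{P_i}:\ H_P\bar z=0\Big\},\qquad\Sigma_Pz=G_P\bar z.
\]
Here $H_P$ and $G_P$ are random Toeplitz matrices with $h_j$ and $b_j$ rows, drawn independently for each block; $h_j$ is chosen in Step 2. They are conditioned on the event that $(H_P,G_P)$ is onto when restricted to the coordinates of any $2^d-1$ children. This makes $\Sigma_P$ surjective.

Independently in each block $P$ of level $j_*$, let $Z$ be uniform on $\ker\Sigma_P$. By the conditioning, every element of $\cC_{P_i}$ extends to an element of $\ker\Sigma_P$. So the restriction of $Z$ to a child $P_i$ is uniform on $\cC_{P_i}$.

\emph{Step 2: the undetermined part of a summary.} Let $\mathcal V_P$ consist of the elements of $\cC_P$ supported on empty cells. Put $\mathcal W_P=\Sigma_P\mathcal V_P$, and let $D_j$ have the law of $\dim\mathcal W_P$ at level $j$, over both the matrices and the sites. By construction,
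\[
\mathcal W_P=G_P\mathcal K_P,\qquad\text{where }\mathcal K_P=\ker H_P\cap\bigoplus_i\mathcal W_{P_i}.
\]
Choose $h_j=\lfloor2^d\E D_{j-1}-pb_j\rfloor$, and let $r_j=\|D_j-pb_j\|_{L^2}$. Then $r_0\le\sqrt w$. With $\delta_1$ and $\delta_2$ the defects of $H_P$ and $G_P$,
\[
\dim\mathcal K_P=\Big(\sum_i\dim\mathcal W_{P_i}-h_j\Big)_++\delta_1,\qquad\dim\mathcal W_P=\min(\dim\mathcal K_P,b_j)-\delta_2.
\]
The children are independent, and truncation at $0$ or $b_j$ does not increase the distance to $pb_j$. So both $r_j$ and $\|\dim\mathcal K_P-pb_j\|_{L^2}$ are at most $2^{d/2}r_{j-1}+5$. It follows that
\begin{equation}\label{eq:fluct}
(r_j+5)/b_j\le6\,w^{-1/2}\,(2^{d/2}/\theta)^j.
\end{equation}
The induction is well defined. Indeed, \eqref{eq:fluct} at level $j-1$ gives $h_j=\big(p(2^{d-1}+1)+O(w^{-1/2})\big)b_{j-1}$. For large $w$, this implies $h_j>0$ and $(2^d-1)b_{j-1}-h_j-b_j\ge b_{j-1}$. By \eqref{eq:hash}, the conditioning event at level $j$ has probability at least $1-2^{d-w}\ge1/2$.

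\emph{Step 3: failure of screening.} Let $x$ be the cell of $s_0$. For a block $P\ni x$ of level $j\ge1$, label the children so that $x\in P_1$. Call $P$ \emph{good} if
\begin{enumerate}
\item[(i)] $H_P$ maps $\bigoplus_{i\ge2}\mathcal W_{P_i}$ onto $\F_2^{h_j}$, and
\item[(ii)] $G_P$ is injective on $\mathcal K_P$.
\end{enumerate}
The surplus of dimensions is $(\theta-1)pb_{j-1}$ in (i) and $(1-p)b_j$ in (ii), up to errors of $L^2$ norm $O(r_{j-1}+5)$. By Chebyshev's inequality, \eqref{eq:fluct} and \eqref{eq:hash}, $P$ is not good with probability at most
\[
C_d\,w^{-1}(2^d/\theta^2)^j+4\cdot2^{-b_{j-1}/4}.
\]
Fix $w$ so that the sum over $j\ge1$ is below $0.01$. Suppose that $x$ is empty and that all these blocks are good.

Two possible values of $Z$ on the top block $P$ that agree with the data differ by some $z\in\mathcal V_P$ with $\Sigma_Pz=0$. By (ii), $\bar z=0$, so the restriction of $z$ to $P_1$ has summary zero. Descending to level $0$ gives $z_x=0$. Thus the full data determine $Z(s_0)$.

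On the other hand, the indicator of $x$ belongs to the space $\mathcal V$ of its level-$0$ block. By (i), it extends level by level to an element of $\mathcal V_{P'}$, where $P'\ni x$ has level $j_*-1$. Adding this element preserves the uniform law on $\cC_{P'}$ and all the observations in $P'$, and it flips the bit at $x$. Thus $Z(s_0)$ is a fair coin given the observations in $P'$.

Given $k$, choose $j_*$ so large that, with probability at least $0.99$, some ball about $s_0$ inside $P'$ contains $k$ sites. Then $N_k\subset P'$. Next choose $n$ so large that the Poisson sample and the sample of size $n$, restricted to one top block, are within $0.01$ in total variation. Averaged over the matrices, $\Delta_{n,k}\ge\frac12(p-0.03)>\frac16$. Fix matrices for which this inequality holds.

\emph{Step 4: a Markov realization.} Polynomials of degree $b$ over $\F_2$ can be multiplied with $O(b\log b\log\log b)$ operations \cite{ck}, and a Toeplitz product is part of a polynomial product. So $(H_P,G_P)$ is computed by a Boolean circuit with bounded fan-in and fan-out and $O(j^2\theta^j)$ gates. Connect the inputs of each circuit to the summary outputs of the children. At level $0$ these outputs are the bits of $Z$ in their own cells.

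We place the gates in cells and the wires along paths of adjacent cells, using each cell a bounded number of times. All bounds in this step depend only on $d$. The routing is of the kind used in three-dimensional circuit layout \cite{rosenberg}.

Choose an integer $\ell$ with $2^{(d-1)(1-1/\ell)}>\theta$. Let $T_0=\mathbb Z$. For $j\ge1$, let $T_j$ be the set of odd multiples of $2^{\lfloor j/\ell\rfloor}$. Each integer lies in at most $\ell+1$ of these sets. Each side of a level-$j$ block contains at least $2^{j(1-1/\ell)}$ coordinates from $T_j$. Call a line in the last coordinate direction a \emph{column}. By the choice of $\ell$, the gates of a level-$j$ block fit into its cells with all coordinates in $T_j$, with a bounded number per column.

Route the wires entering these gates within the block, along the grid whose coordinates lie in $T_{j-1}\cup T_j$. This grid is a subdivided copy of $\{1,\dots,L\}^d$ for some $L$, and each of its columns contains a bounded number of endpoints. The wires therefore split into a bounded number of partial permutations of the columns.

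By K\"onig's edge-coloring theorem, a permutation of a product $E\times E'$ is a composition of three permutations, which change only the first, the second and the first coordinate, respectively. By induction, a permutation of the columns is a composition of $2d-3$ permutations that each change one coordinate. To realize one of these, move a wire whose changing coordinate equals $i$ along its column to height $i$, and then straight to its new column. Each grid line carries at most one wire during this move. A final move along the column reaches the endpoint.

So each level uses each cell a bounded number of times. A cell used at level $j$ has a coordinate in $T_{j-1}\cup T_j$, so it is used by a bounded number of levels.

Let the value of $U$ in a cell consist of its bit of $Z$ and the bits carried there by gates and wires. The number of states is bounded by some $q(d)$. The added bits are functions of $Z$. Hence $U$ is uniform on the configurations in which the gates compute correctly, the wires are constant, and the check outputs and top summaries are zero. Each of these constraints involves one cell or two adjacent cells. So $Z$ is a hidden Markov field. \qed

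\subsection{Proof of Lemma \ref{lem:matern}}

By data processing we may take $Z=U+\sigma\eta$. Information adds over independent components, so we take $U$ scalar. By monotonicity we may replace $\Phi_2\cap Q$ by a Poisson process $\Phi$ of constant intensity $\lambda$ on $Q$. Put
\[
h=\lambda^{-1/d},\qquad R=v^{1/d},\qquad V(t)=\min(t,\rho)^{2\nu},
\]
so that $Q$ has side $Rh$. Note that $V(t)/V(t')\le(t/t')^{2\nu}$ for $t'\le t$. Let $\kappa=\min(1,1/(4\nu))$, and fix an integer $p>\nu$ with $d/p\le\kappa/(2d+1)$. Constants depend only on $d$, $\nu$ and $\bar g$.

\emph{Step 1: decomposition by scale.} We use a finite range decomposition in the spirit of \cite{bauer}. Let $\chi\ge0$ be a nonzero smooth radial function supported in the open unit ball of $\R^{d+1}$. Write its Fourier transform as $\phi(|\cdot|)$. Put
\[
k_t(x)=t^{\nu-d/2}\int_\R\chi(x/t,u)\cos(tu/\rho)\,du.
\]
Then $k_t$ is supported in $|x|<t$, and $\hat k_t(\omega)=t^{\nu+d/2}\phi\big(t\sqrt{|\omega|^2+\rho^{-2}}\big)$. So $\int_0^\infty|\hat k_t|^2\,dt/t$ is a constant multiple of $(\rho^{-2}+|\omega|^2)^{-\nu-d/2}$.

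Let $W$ be white noise on $\R^d\times(0,\infty)$ with control measure $dx\,dt/t$. For a Borel set $E$ put
\[
U_E(s)=\int_Ek_t(s-x)\,W(dx,dt).
\]
After multiplying $Z$ by a constant, we may take $U$ to be this integral over the whole half-space. The nugget then has variance $c\sigma^2\rho^{2\nu}$.

Integration by parts in $u$ gives $|\partial^\gamma k_t|\le Ct^{\nu-d/2-|\gamma|}(1+t/\rho)^{-p}$ for $|\gamma|\le p$. Hence, for $E\subset\{t'<t\le t''\}$,
\begin{equation}\label{eq:der}
\Var U_E(s)\le CV(t''),\qquad\Var\partial^\gamma U_E(s)\le CV(t')\,(t')^{-2p}\quad(|\gamma|=p,\ t'>0).
\end{equation}
For $t\le\rho$ the cosine is at least $\cos1$, so $\|k_t\|_2^2\ge ct^{2\nu}$.

\emph{Step 2: private noise.} Let $S=\{(x,t):\operatorname{dist}(x,\R^d\setminus Q)<t\}$. Then $\cG_Q\subset\sigma(W|_S)$. For $s\in\Phi$, let $\delta_s$ be the minimum of $h$, the distance from $s$ to $\partial Q$, and the distance from $s$ to $\Phi\setminus\{s\}$.

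The cones $\{(x,t):|x-s|<t<\delta_s/2\}$, $s\in\Phi$, are disjoint from each other and from $S\cup\{t>h\}$. Each affects $U$ at only one point of $\Phi$. Together with the nugget, they add independent noises to the observations, with variances
\[
w_s\ge cV(\delta_s)+c\sigma^2\rho^{2\nu}.
\]
For a centered Gaussian vector $G=(G(s))_{s\in\Phi}$, let $K_G$ be the covariance matrix of $(G(s)/\sqrt{w_s})_s$. Put $\cI(G)=\frac12\log\det(\mathrm{Id}+K_G)$. If $E$ and $E'$ are disjoint subsets of $S\cup\{t>h\}$, then
\begin{equation}\label{eq:gauss}
I\big(Z(\Phi);W|_E\ \big|\ W|_{E'}\big)\le\cI(U_E).
\end{equation}
Indeed, conditioning on all the white noise outside $E$ and the cones can only increase the left side, because that noise is independent of $W|_E$. What remains is a Gaussian channel.

The function $K\mapsto\log\det(\mathrm{Id}+K)$ is increasing and subadditive on positive semidefinite matrices. So $\cI(G+G')\le\cI(G)+\cI(G')$ for independent $G,G'$. For jointly Gaussian $G,G'$, the bound $K_{G+G'}\le2K_G+2K_{G'}$ gives $\cI(G+G')\le2\cI(G)+2\cI(G')$. Moreover, $\cI(G)$ is at most each of
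\[
\tr K_G,\qquad\operatorname{rank}(K_G)\log(1+\tr K_G),\qquad\sum_s\log\big(1+\Var G(s)/w_s\big).
\]

\emph{Step 3: smooth pieces.} Let $t\ge h$, and let $P$ be a cube of side at most $3t$. The nearest other site to a given point lies within distance $uh$ with probability at most $Cu^d$. Also, $u^{-1/2}$ is integrable at zero. The Mecke formula therefore gives
\begin{equation}\label{eq:mecke}
\E\sum_{s\in\Phi\cap P}(h/\delta_s)^{1/2}\le C(t/h)^d.
\end{equation}
Put $y=V(t)\sum_{s\in\Phi\cap P}1/w_s$. Then $y^\kappa\le C\sum_{s\in\Phi\cap P}(t/\delta_s)^{1/2}$, so $\E y^\kappa\le C(t/h)^{d+1/2}$. By Jensen's inequality and the choice of $p$,
\begin{equation}\label{eq:y}
\E(1+y)^{d/p}\le C(t/h)^{1/2}.
\end{equation}
Suppose that a Gaussian field $G$ vanishes on $Q\setminus P$. Suppose also that on $P$ it satisfies $\Var G\le CV(t)$ and $\Var\partial^\gamma G\le CV(t)t^{-2p}$ for $|\gamma|=p$. Cut $P$ into $N^d$ equal cubes, with $N=\lceil(1+y)^{1/(2p)}\rceil$. On each, take the Taylor polynomial of $G$ of degree $p-1$.

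The matrix $K$ of this piecewise polynomial has rank at most $CN^d$ and trace at most $Cy$. That of the remainder has trace at most $CyN^{-2p}\le C$. So $\cI(G)\le CN^d\log(2+y)\le C(1+y)^{d/p}$, and
\begin{equation}\label{eq:piece}
\E\,\cI(G)\le C(t/h)^{1/2}.
\end{equation}

\emph{Step 4: summing over scales.} Put $t_j=2^jh$ and $j_*=\lceil\log_2R\rceil$. We use three kinds of sets $E$.

The \emph{fine} set is $S\cap\{t\le h\}$. Its field has variance at most $CV(h)$, and vanishes at sites farther than $2h$ from $\partial Q$. Cover that strip by $CR^{d-1}$ cubes of side $h$. Since $\log(1+C(h/\delta_s)^{2\nu})\le C(h/\delta_s)^{1/2}$, \eqref{eq:mecke} gives $\E\,\cI(U_E)\le CR^{d-1}$.

A \emph{middle} set of level $j$, $1\le j\le j_*$, is a subset of $P'\times(t_{j-1},t_j]$, where $P'$ is a cube of the grid of side $t_j$. By \eqref{eq:der} and \eqref{eq:piece}, $\E\,\cI(U_E)\le C2^{j/2}$. At most $C(R/2^j)^d$ such cubes affect $Q$. At most $C(R/2^j)^{d-1}$ affect $Q$ through $S$, because these lie within distance $t_j$ of $\partial Q$.

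A \emph{top} set is a subset of $\{t_{j_*}<t\le t''\}$, with $t''\le\infty$. Let $G$ be the Taylor polynomial of $U_E$ of degree $p-1$ at the center of $Q$. Step 3 applies to $U_E-G$, with $P=Q$ and $t=t_{j_*}$. The matrix $K_G$ has bounded rank, and
\[
\tr K_G\le C\min\big\{y\,V(t'')/V(h),\ |\Phi|/\sigma^2\big\}.
\]
Here $V(t'')/V(h)\le\min(t''/h,\,1+\rho/h)^{2\nu}$. By \eqref{eq:y} and $\E|\Phi|=R^d$,
\[
\E\,\cI(U_E)\le CR^{1/2}+C\min\{\Lambda,\log(1+t''/h)\}.
\]

For (a), apply \eqref{eq:gauss} with $E=S$ and $E'=\emptyset$, and split $S$ into sets of the three kinds. Since $d\ge2$, we have $\sum_j(R/2^j)^{d-1}2^{j/2}\le CR^{d-1}$. The total is at most $C(R^{d-1}+\Lambda)$.

For (b), let $\Theta=W|_{\{t>\tau h\}}$. The first bound follows in the same way, with $E=S\cap\{t\le\tau h\}$ and $E'=\{t>\tau h\}$. For the second, take $E=\{t>\tau h\}$ and $E'=\emptyset$. The middle sets contribute at most $C\sum_{2^j>\tau}(R/2^j)^d2^{j/2}\le Cv/\tau$. The top set contributes at most $C(\sqrt v+\Lambda)$. \qed

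\subsection{Proof of Theorem \ref{thm:matern}}

(a) We first screen with the help of $\Theta$, and then show that the neighbors make $\Theta$ unnecessary. Take $\Theta$ from Lemma~\ref{lem:matern}(b), with $\tau$ to be chosen. Let $k_0=(2+A\log\tau)^\Gamma$, and suppose $n\ge k\ge4k_0$. Let $v'$ be given by Lemma~\ref{lem:core}, and let $v$ be the largest capacity not exceeding $k/48$. Then $v\ge v'$ and $v>k/192$. Put
\[
\iota=A\,(1/\tau+v^{-1/2}+\Lambda/v).
\]
The chain rule, used as in Lemma~\ref{lem:avg}, gives
\[
\sum_{i=0}^{n-1}\E\,I\big(Z(s_0);\Theta\mid Z(\varphi_i\cap Q_v)\big)\le2\sum_Q\E\,I\big(Z(\Phi_2\cap Q);\Theta\big)\le4n\bar g\iota.
\]
Let $u=\lceil\epsilon n/k_0\rceil$. Some $i\in\{n-u,\dots,n-1\}$ has a term at most $4\bar g\iota k_0/\epsilon$. Put $\varphi=\varphi_i\cap Q_v$. Outside an event of probability at most $2^{-k}+uk_0/n$, we have $\varphi_n\cap Q_{v'}\subset\varphi\subset N_k$. In that case \eqref{eq:knn} and \eqref{eq:jensen} give
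\begin{align*}
\|\mu[\varphi_n]-\mu[N_k]\|_*&\le2\|\mu[\varphi_n,\Theta]-\mu[\varphi,\Theta]\|_*+2\|\mu[\varphi,\Theta]-\mu[\varphi]\|_*\\
&\le4\|\mu[\varphi_n,\Theta]-\mu[\varphi_n\cap Q_{v'},\Theta]\|_*+2\|\mu[\varphi,\Theta]-\mu[\varphi]\|_*.
\end{align*}
By Lemma~\ref{lem:core} and \eqref{eq:pinsker},
\[
\Delta_{n,k}\le2\epsilon+2\sqrt{2\bar g\iota k_0/\epsilon}+k_0/k+2^{-k}.
\]
Since $k_0$ grows like a power of $\log\tau$, we can fix $\tau$ with $Ak_0/\tau\le\epsilon^3/(16\bar g)$. Recall that $\Lambda\ge\log2$. If $k\ge C\Lambda$ with $C$ large, then $k\ge4k_0$, $\iota k_0\le\epsilon^3/(8\bar g)$ and $k_0/k+2^{-k}\le\epsilon$. Hence $\Delta_{n,k}\le4\epsilon$. Replace $\epsilon$ by $\epsilon/4$.

(b) With $\beta=\min(\nu,1)/2$, we have $\E|U(s)-U(s')|\le C|s-s'|^\beta$. Let $M=\lfloor(\beta/20)\log_2n\rfloor$. Let $D(s)\in\F_2^M$ be the binary digits of $\lfloor4^MU(s)\rfloor\bmod2^M$. Take $\xi_s$ uniform on $\F_2^M$, and put
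\[
Z(s)=\big(\xi_s,\langle\xi_s,D(s)\rangle\big).
\]
Given the sites, $D(s_0)$ is within $O(2^{-M})$ of uniform, because the Gaussian density has bounded variation. With probability tending to one, the sites of $N_{2M}$ are within $n^{-1/4}$ of $s_0$.

If $D(s)\ne D(s_0)$ at such a site, then either $|U(s)-U(s_0)|>8^{-M}$, or $U(s_0)$ is within $8^{-M}$ of $4^{-M}\mathbb Z$. This has probability $O(8^Mn^{-\beta/4}+2^{-M})=o(1/M)$. So the joint law of the sites and observations in $\{s_0\}\cup N_{2M}$ is within $o(1)$ of the model in which $D$ is a single uniform vector.

In that model, $2M$ observations determine $D$ with probability tending to one. Given only $k\le M/2$ observations, $\langle\xi_{s_0},D\rangle$ is a fair coin unless $\xi_{s_0}$ lies in the span of the $k$ observed vectors. The latter event has probability at most $2^{-M/2}$. By \eqref{eq:disint}, $\E\|\mu[N_{2M}]-\mu[N_k]\|_*\to1/2$ in the true model as well. By \eqref{eq:jensen}, this expectation is at most $\Delta_{n,k}$. \qed

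\subsection{Proof of Corollary \ref{cor:end}}

Here $\Lambda$ is bounded, so $\sup_{n\ge k}\Delta_{n,k}\to0$ as $k\to\infty$ by Theorem~\ref{thm:matern}(a).

At distinct sites, the vectors $U(s)+\sigma\eta_s$ have a joint density. So the conditional law of $Z(s_0)$ given other observations is absolutely continuous with respect to its marginal law. By the hypothesis on $Y$ given $X$, $F(\cdot\mid\cD)$ is continuous. In view of Theorem~\ref{thm:cover}, it remains to show that $\delta_n\to0$ for fixed $k$. It suffices to do this along subsequences on which $\sqrt n\rho_n$ converges in $[0,\infty]$.

Almost surely, $s_0$ is a Lebesgue point of $g$ with $g(s_0)>0$. The rescaled offsets of its $k$ nearest anchors then converge in total variation to those of a Poisson process of intensity $g(s_0)$. For fixed distinct offsets, the covariance matrix of $U+\sigma\eta$ at the $k+1$ sites converges. The limit is positive definite, because either $\sigma>0$ or $\sqrt n\rho_n$ is bounded. By Scheff\'e's lemma, the law of $(\widetilde X(s_0),\hat\varepsilon(s_0))$ converges in total variation to some law $\pi$.

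Let $F_x$ be the conditional CDF of the residual given $\widetilde X=x$ under $\pi$. It is continuous, by the same absolute continuity argument. Continuous CDFs form a separable convex set in the supremum norm. Approximate $x\mapsto F_x$ by a simple function, and then approximate its indicators by a Lipschitz partition of unity. For any $\epsilon>0$, this gives a Lipschitz map $x\mapsto F'_x$ into CDFs with $\E_\pi\|F_x-F'_x\|_\infty\le\epsilon$.

Assign to each leaf the value of $F'$ at a point of that leaf. By \eqref{eq:disint} and the condition on the diameters, $\limsup_n\delta_n\le\epsilon$. \qed

\end{document}
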